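# Model checking for generalized linear models: a short proof for the dimension-reduction model-adaptive test

Claude

*Autonomous unpublished manuscript*

**Abstract:** The model-adaptive test of Guo and Zhu smooths regression residuals along estimated directions. Their main theorem states that, under the null hypothesis, the statistic is asymptotically normal at the univariate rate and that its variance is consistently estimated. We give a short, self-contained proof. One application of an elementary maximal inequality removes the estimated direction and the estimated regression parameter together, and Lyapunov's theorem handles what remains. No Taylor expansion, Hoeffding decomposition or martingale limit theorem is used, and the errors need no fourth moment. For bounded predictors the same argument gives the power and corrects the original formula for the local drift.

## 1 Introduction

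Let a scalar response $Y$ and a $p$-dimensional predictor $X$ be related by
$$Y=g(\beta^\top X,\theta)+\epsilon,\qquad E(\epsilon\mid X)=0,\tag{1}$$
where $g$ is known and $\gamma=(\beta,\theta)$ is not. Kernel tests of (1), such as those of Härdle and Mammen (1993) and Zheng (1996), smooth in $p$ dimensions. Guo and Zhu (2014) smooth along a projection $\hat B^\top X$ whose dimension is estimated from the data. Their main result, Theorem 1, shows that the statistic then has a normal null limit at the univariate rate $nh^{1/2}$. The journal version is Guo, Wang and Zhu (2016), but all our comparisons refer to the 2014 text.

Their proof expands the least squares estimate, the residuals and the kernel, and treats the resulting U-statistics one at a time. Some require a Hoeffding projection. The leading one requires a lemma of Zheng (1996), which rests on the martingale argument of Hall (1984). Moreover, the remainder in the kernel expansion is declared negligible without proof. Even for bounded $X$ and a smooth kernel, a termwise bound gives only $nh^{1/2}\|\hat B-B\|^2/h^2=O_p(h^{-3/2})$. Cancellation must therefore be used, although $\hat B$ depends on the errors.

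Estimated directions have been handled elsewhere under stronger moment assumptions. Lavergne and Patilea (2008) used U-process bounds that are uniform over directions. Maistre and Patilea (2014) treated a related statistic, assuming an exponential moment of $X$ and more than eight moments of the response. Takeishi (2026) treated directions updated by gradient descent, with sub-Gaussian errors and a weaker bandwidth condition.

Our proof has two steps. First, given the predictors, the statistic at any fixed parameter value is a polynomial of degree two in the independent errors. Its coefficients are Hölder continuous in the parameters, and two expectations show that the Hölder constants are small. A maximal inequality then replaces both estimates by their true values. Second, with the true values in place, cutting the range of the index into short intervals leaves a sum of conditionally independent terms.

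The tools are known, and we prove the versions we need. Lemma 1 is a simple case of the symmetrization and chaining method for U-processes (Nolan and Pollard 1987; Sherman 1994). It uses the inequality of Bonami (1970), with the inductive proof found in O'Donnell (2014). Guerre and Lavergne (2005) used conditional chaining to remove a regression parameter. The idea of cutting, conditioning and applying Lyapunov's theorem is taken from Robins et al. (2015). Lemma 3 is the usual peeling argument (van der Vaart 1998, Section 5.8). Our contribution is the joint treatment of the two estimates through the entrywise bounds (7).

Section 2 recalls the test, Section 3 states the results and Section 4 comments on their scope. Conditions and proofs are in the appendix.

## 2 Dimension reduction model-adaptive test procedure

### 2.1 Basic test construction

Let $(x_i,y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, and write $g_\gamma(x)=g(\beta^\top x,\theta)$. The hypothesis $H_0$ is that (1) holds at some $\gamma_0=(\beta_0,\theta_0)$. Let $\hat\gamma$ be the least squares estimate and $\hat\epsilon_i=y_i-g_{\hat\gamma}(x_i)$. For an estimated $p\times\hat q$ matrix $\hat B$, a kernel $K$ on $\mathbb R^{\hat q}$ and a bandwidth $h$, put
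$$V_n=\frac1{n(n-1)h^{\hat q}}\sum_{i\ne j}K\Big(\frac{\hat B^\top(x_i-x_j)}h\Big)\hat\epsilon_i\hat\epsilon_j,\tag{2}$$
$$\widehat{Var}=\frac2{n(n-1)h^{\hat q}}\sum_{i\ne j}K^2\Big(\frac{\hat B^\top(x_i-x_j)}h\Big)\hat\epsilon_i^2\hat\epsilon_j^2.\tag{3}$$
The test statistic is $T_n=\{n(n-1)h/\widehat{Var}\}^{1/2}V_n$.

### 2.2 Estimation of $q$ and $B$

Guo and Zhu obtain $\hat q$ and $\hat B$ by discretization-expectation estimation (Zhu et al. 2010) or minimum average variance estimation (Xia et al. 2002). Their proof of Theorem 1 takes two properties of these estimates as given. Under $H_0$, $P(\hat q=1)\to1$, and $\hat B-B=O_p(n^{-1/2})$ for a fixed nonzero multiple $B$ of $\beta_0$. We start from the same input. Because $nh^2\to\infty$, it implies $\hat B-B=o_p(h)$, which is all we need. The sign of $\hat B$ does not affect (2) or (3).

## 3 Asymptotic properties

### 3.1 Limiting null distribution

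Let $Z=B^\top X$ have density $f$, and put
$$\sigma^2(z)=E(\epsilon^2\mid Z=z),\qquad Var=2\int K^2(u)\,du\int\sigma^4(z)f^2(z)\,dz.$$
The following are Theorem 1 and Corollary 1 of Guo and Zhu. Our conditions make explicit one moment assumption that is tacit in their paper; see Remarks 2 and 3.

**Theorem 1.** *Under $H_0$ and conditions 1)–6) of the appendix, $nh^{1/2}V_n\Rightarrow N(0,Var)$, and $\widehat{Var}\to Var$ in probability.*

Slutsky's theorem then gives the critical values.

**Corollary 1.** *If also $Var>0$, then $T_n\Rightarrow N(0,1)$ and $T_n^2\Rightarrow\chi_1^2$.*

### 3.2 Power study

The next result is a supplement and is not used for Theorem 1. It assumes bounded predictors, and it takes the behaviour of $\hat q$ and $\hat B$ under the alternative as a hypothesis. For a function $\Delta$ of $X$, write
$$\mu(\Delta)=E\big[\{E(\Delta\mid Z)\}^2f(Z)\big].$$
Let $m(x)$ be the gradient of $g_\gamma(x)$ at $\gamma_0$, and let $\Sigma_x=E(mm^\top)$.

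**Theorem 2.** *Let $X$ and $G(X)$ be bounded, $g$ continuously differentiable, and $E(\epsilon\mid X)=0$.*

*(i) Let $Y=G(X)+\epsilon$, and let $Z=B^\top X$ for a $p\times q$ matrix $B$. Assume that $f$ and $\sigma^2$ are bounded, condition 4) holds, $h\to0$ and $nh^q\to\infty$. Assume also that $P(\hat q=q)\to1$, $\hat B-B=o_p(h)$ up to an orthogonal factor, and $\hat\gamma\to\tilde\gamma$ in probability. If $\mu(G-g_{\tilde\gamma})>0$, then $T_n/(nh^{1/2})$ tends in probability to a positive constant.*

*(ii) Let $Y=g_{\gamma_0}(X)+C_nG(X)+\epsilon$ with $C_n=n^{-1/2}h^{-1/4}$, and assume conditions 1)–6). Then $\widehat{Var}\to Var$ in probability and*
$$nh^{1/2}V_n\Rightarrow N(\mu(\Delta),Var),\qquad \Delta=G-m^\top\Sigma_x^{-1}E(Gm).$$

**Remark 1.** Theorem 3(ii) of Guo and Zhu gives the drift as $E[\Delta^2f(Z)]$. This equals $\mu(\Delta)$ only when $\Delta$ is a function of $Z$. For example, take $X$ uniform on $[-1,1]^2$, a linear model with $\beta_0=B=(1,0)^\top$, and $G=X_2^2-1/3$. Then $\mu(\Delta)=0$, whereas their formula gives $2/45$. A conditional expectation of the departure given $Z$ also appears in Koul, Xie and Zhu (2016).

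## 4 Discussions

Once $\hat B-B=o_p(h)$ is known, the proof of Theorem 1 needs only $h\to0$ and $nh\to\infty$. Least squares enters only through the rate in Lemma 3, so any root-$n$ consistent $\hat\gamma$ may be used. Both estimates may depend on the sample in an arbitrary way, because the approximation is uniform over their possible values.

## Appendix. Proof of the theorems

### A.1 Conditions

1) The function $\sigma^2$ is bounded. On the compact parameter set $\Gamma$ we have $|g_\gamma(x)-g_{\gamma'}(x)|\le L(x)\|\gamma-\gamma'\|$, and
$$E\big[(1+\epsilon^2)\{\|X\|^2+L^2(X)\}\big]<\infty.\tag{4}$$

2) $h\to0$ and $nh^2\to\infty$.

3) The density $f$ is bounded.

4) $K$ is a spherically symmetric Lipschitz density that vanishes outside a ball of radius $\kappa$.

5) The point $\gamma_0$ is interior to $\Gamma$, $g_\gamma(x)$ is differentiable there, and $\Sigma_x$ is positive definite. Also $E(g_\gamma-g_{\gamma_0})^2>0$ for $\gamma\ne\gamma_0$.

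6) $P(\hat q=1)\to1$ and $\hat B-B=o_p(h)$.

**Remark 2.** Conditions 1)–5) follow Guo and Zhu's list, and 6) is the input described in Section 2.2. We drop their lower bound and smoothness for $f$, their conditional moment bound for $X$, and the second derivatives of $g$. We read their condition on the conditional error variance as a uniform bound, like the conditions printed beside it.

Their list asks only for an integrable $L$ and contains no joint moment such as (4). Their proof does use such moments. The variance of its first-order kernel term involves $E(\epsilon^2\|X\|^2)$, and its least squares expansion needs $E(\epsilon^2\|m\|^2)<\infty$ and invokes the regularity conditions of Jennrich (1969). When $E(\epsilon^2\mid X)$ is bounded, (4) adds only $EL^2<\infty$ to their list. Remark 3 shows that the conclusion can fail if no joint moment is assumed.

### A.2 Lemmas

We write $a\lesssim b$ for $a\le Cb$ with $C$ independent of $n$. Inequalities and absolute values of vectors and matrices are entrywise. The norm $\|\cdot\|$ is the Euclidean norm of all the entries, and $\|\cdot\|_s$ is the $L^s$ norm. Put
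$$z_i=B^\top x_i,\quad e=(\epsilon_i)_i,\quad \ell=\big(n^{-1/2}L(x_i)\big)_i,\quad r(\gamma)=\big(g_\gamma(x_i)-g_{\gamma_0}(x_i)\big)_i.$$
Let $A(b)$ be the symmetric matrix with zero diagonal and other entries
$$A_{ij}(b)=\frac1{nh^{1/2}}K\Big(\frac{b^\top(x_i-x_j)}h\Big).$$
Put $A=A(B)$, $\hat A=A(\hat B)$ and $\hat e=(\hat\epsilon_i)_i$. On the event $\hat q=1$,
$$(n-1)h^{1/2}V_n=\hat e^\top\hat A\hat e,\qquad \frac{n-1}n\widehat{Var}=2\sum_{i,j}\hat A_{ij}^2\hat\epsilon_i^2\hat\epsilon_j^2.\tag{5}$$
Since $\sigma^2$ and $f$ are bounded,
$$E\big[(1+\epsilon^2)I(|Z-z|\le s)\big]\lesssim s\qquad\text{uniformly in }z\text{ and }s>0.\tag{6}$$

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent and centred, with finite variances. For $t\in\mathcal T\subset[-1,1]^k$ let $P_t=\sum_Sa_S(t)\xi_S$, where $S$ ranges over sets of one or two indices and $\xi_S=\prod_{i\in S}\xi_i$. If $|a_S(t)|\le c_S$ and $|a_S(t)-a_S(s)|\le c_S\|t-s\|^{1/2}$ on $\mathcal T$, then*
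$$E\sup_tP_t^2\le C_k\sum_Sc_S^2\,E\xi_S^2,$$
*where $C_k$ depends only on $k$.*

*Proof of Lemma 1.* Suppose first that the $\xi_i$ are random signs. A polynomial $P$ of degree at most $d$ in such signs satisfies $EP^4\le9^d(EP^2)^2$. To see this, write $P=Q+\xi_nQ'$ with $Q,Q'$ free of $\xi_n$ and $\deg Q'\le d-1$. Induction on $n$ and the Cauchy–Schwarz inequality give
$$EP^4=EQ^4+6EQ^2Q'^2+EQ'^4\le9^d(EQ^2+EQ'^2)^2.$$
Applying this to $P,P^2,P^4,\dots$ shows that $\|P\|_{4k}\lesssim\|P\|_2$. With $c^2=\sum c_S^2$, we obtain $\|P_t\|_{4k}\lesssim c$ and $\|P_t-P_s\|_{4k}\lesssim c\|t-s\|^{1/2}$.

For $j\ge0$, choose a point of $\mathcal T$ in each dyadic cube of side $2^{-j}$ that meets $\mathcal T$. For $j\ge1$, link it to the point chosen in the parent cube. Level $j$ has $O(2^{jk})$ links, each of length $O(2^{-j})$. The $L^{4k}$ norm of a maximum of $N$ variables is at most $N^{1/(4k)}$ times the largest of their norms. Telescoping along the links therefore gives
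$$\big\|\sup_t|P_t|\big\|_{4k}\lesssim c\sum_{j\ge0}2^{j/4}2^{-j/2}\lesssim c.$$

In general, let $\zeta=\xi-\xi'$, where $\xi'$ is an independent copy of $\xi$. Multilinearity gives $P_t(\xi)=E\{P_t(\zeta)\mid\xi\}$, so by Jensen's inequality it suffices to bound $E\sup_tP_t^2(\zeta)$. Multiplying the $\zeta_i$ by independent random signs preserves their law. Apply the first case given $\zeta$, with constants $c_S|\zeta_S|$, and use $E\zeta_S^2\le4E\xi_S^2$. ∎

**Lemma 2.** *Assume that $\sigma^2$ is bounded and conditions 2)–4) hold.*

*(a) Let $\psi$ be a function of $(X,\epsilon)$ with $E(|\psi|\mid Z)$ bounded, and let $\phi(z)=E(\psi\mid Z=z)f(z)$. For $H=K$ or $K^2$,*
$$\frac1{n^2h}\sum_{i\ne j}H\Big(\frac{z_i-z_j}h\Big)\psi_i\psi_j\to\int H\int\phi^2\quad\text{in probability}.$$

*(b) $e^\top Ae\Rightarrow N(0,Var)$.*

*Proof of Lemma 2.* (a) Replacing $\psi$ by $\psi I(|\psi|\le M)$ changes both sides by $O(E|\psi|I(|\psi|>M))$ in $L^1$, uniformly in $n$. So we may take $\psi$ bounded. The mean is
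$$\frac{n-1}n\int H(u)\int\phi(z)\phi(z+hu)\,dz\,du,$$
which has the stated limit because translation is continuous in $L^2$. Only terms sharing an index are correlated, so the variance is $\lesssim(n^3h^2+n^2h)/(n^4h^2)\to0$.

(b) Let $\epsilon'$ be $\epsilon I(|\epsilon|\le M)$ centred given $Z$, so that $E(\epsilon'^2\mid Z)\le\sigma^2(Z)$. Terms belonging to different pairs $\{i,j\}$ are orthogonal, and hence
$$E(e^\top Ae-e'^\top Ae')^2=2E\sum_{i,j}A_{ij}^2(\epsilon_i\epsilon_j-\epsilon_i'\epsilon_j')^2\lesssim E(\epsilon-\epsilon')^2.$$
This bound and the change in $Var$ both vanish as $M\to\infty$. So we may take $\epsilon$ bounded.

Cut the line into intervals of length $h^{3/4}$. By averaging over translations of the grid, we can place it so that $Z$ lies within $\kappa h$ of a cut with probability at most $2\kappa h^{1/4}$. Delete from $e^\top Ae$ the terms with $z_i$ and $z_j$ in different intervals. Such a term vanishes unless $z_i$ is within $\kappa h$ of a cut. By orthogonality and (6), the deleted sum has second moment $O(h^{1/4})$.

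What remains is $\sum_kQ_k$, where $Q_k$ involves only the $n_k$ observations in the $k$th interval. Given $z_1,\dots,z_n$, the $Q_k$ are independent and centred. By (a), their conditional variances sum to
$$2\sum_{i,j}A_{ij}^2\sigma^2(z_i)\sigma^2(z_j)-O_p(h^{1/4})=Var+o_p(1).$$
A term in the expansion of $Q_k^4$ has conditional mean zero if any of its eight indices occurs only once. This leaves $O(n_k^4)$ terms, each of size $O(n^{-4}h^{-2})$. The count $n_k$ is binomial with success probability $p_k\lesssim h^{3/4}$, so
$$E\sum_kQ_k^4\lesssim\frac1{n^4h^2}\sum_k\{np_k+(np_k)^4\}\lesssim\frac1{n^3h^2}+h^{1/4}\to0.$$
By Lyapunov's theorem, the conditional characteristic function of $\sum_kQ_k$ tends in probability to that of $N(0,Var)$. Taking expectations proves (b). ∎

**Lemma 3.** *Under $H_0$ and conditions 1) and 5), $\hat\gamma-\gamma_0=O_p(n^{-1/2})$.*

*Proof of Lemma 3.* For unit vectors $u$, extend the quotient $(g_{\gamma_0+su}-g_{\gamma_0})/s$ to $s=0$ by the value $u^\top m$. It is then continuous on a compact set of pairs $(s,u)$, is bounded by $L$, and has positive second moment. Averages of i.i.d. continuous functions on a compact set, with an integrable envelope, converge uniformly to their mean (Jennrich 1969, Theorem 2). Thus, for some $c>0$ and with probability tending to one,
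$$\|r(\gamma)\|^2\ge cn\|\gamma-\gamma_0\|^2\quad\text{for all }\gamma\in\Gamma.$$

The least squares property gives $\|r(\hat\gamma)\|^2\le2e^\top r(\hat\gamma)$. On the event above, $R<n^{1/2}\|\hat\gamma-\gamma_0\|\le2R$ therefore forces
$$\sup\{|e^\top r(\gamma)|:n^{1/2}\|\gamma-\gamma_0\|\le2R\}\ge cR^2/2.$$
By Lemma 1, applied given the predictors, this supremum has second moment $\lesssim R^2E(\epsilon^2L^2)$. The last event thus has probability $O(R^{-2})$. Sum over $R=R_0,2R_0,4R_0,\dots$ and let $R_0\to\infty$. ∎

### A.3 Proofs of the theorems

*Proof of Theorem 1.* Choose $1\ge\rho=\rho_n\to0$ with $P(\|\hat B-B\|\le\rho h)\to1$, and fix $R>0$. For $t=(u,v)$ with $\|u\|,\|v\|\le1$, put
$$A_t=A(B+\rho hu),\qquad r_t=r(\gamma_0+Rn^{-1/2}v).$$
By condition 6) and Lemma 3, $(\hat A,\hat e)=(A_t,e-r_t)$ for some $t$, with probability arbitrarily close to one when $R$ and $n$ are large. We show that, uniformly in $t$, both expressions in (5) differ by $o_p(1)$ from their values at $(A,e)$. Lemma 2(b), and Lemma 2(a) with $\psi=\epsilon^2$ and $H=K^2$, then finish the proof.

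Let $w_i=\kappa+2\|x_i\|$ and $w_{ij}=\max(w_i,w_j)$. Define $D$ by $D_{ii}=0$ and
$$D_{ij}=\frac{(\rho w_{ij})^{1/2}}{nh^{1/2}}\,I(|z_i-z_j|\le hw_{ij}).$$
The $(i,j)$ entry of every $A_t$ vanishes when this indicator does. Also $K$, being bounded and Lipschitz, is Hölder continuous of order $1/2$. Hence
$$|A_t-A_s|\lesssim D\,\|t-s\|^{1/2},\qquad|r_t-r_s|\lesssim\ell\,\|t-s\|^{1/2}.\tag{7}$$
Taking $s=0$ gives $|A_t-A|\lesssim D$ and $|r_t|\lesssim\ell$. With $\lambda=(A+D)\ell$, it follows that
$$|A_tr_t|\lesssim\lambda,\qquad|A_tr_t-A_sr_s|\lesssim\lambda\,\|t-s\|^{1/2}.\tag{8}$$

Two expectations show that $D$ and $\lambda$ are small. Put $\nu_i=1+E(\epsilon_i^2\mid x_i)$. By symmetry, (6) and (4),
$$E\sum_{i,j}\nu_i\nu_jD_{ij}^2\le\frac{2\rho}hE\big[\nu_1w_1\nu_2I(|z_1-z_2|\le hw_1)\big]\lesssim\rho E(\nu_1w_1^2)\to0.\tag{9}$$
Next, $(A\ell)_i^2\le\sum_{j,k}A_{ij}A_{ik}\ell_j^2$ by the Cauchy–Schwarz inequality. Apply (6) to observation $k$ when $k\ne j$, and then to observation $i$. This gives
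$$E\sum_i\nu_i(A\ell)_i^2\lesssim\frac{n^2h^2+nh}{n^2h}E\|\ell\|^2\lesssim hE\|\ell\|^2\to0,\tag{10}$$
because $E\|\ell\|^2=EL^2$. Since $(D\ell)_i^2\le\|\ell\|^2\sum_jD_{ij}^2$, (9) and (10) imply $\sum_i\nu_i\lambda_i^2=o_p(1)$.

Now write
$$(e-r_t)^\top A_t(e-r_t)-e^\top Ae=P_t+r_t^\top A_tr_t,\qquad P_t=e^\top(A_t-A)e-2e^\top A_tr_t.\tag{11}$$
The last term satisfies $|r_t^\top A_tr_t|\lesssim\|\ell\|\|\lambda\|=o_p(1)$. Given the predictors, (7) and (8) allow us to apply Lemma 1 to $P_t$:
$$E\big(\sup_tP_t^2\mid x_1,\dots,x_n\big)\lesssim\sum_{i,j}\nu_i\nu_jD_{ij}^2+\sum_i\nu_i\lambda_i^2=o_p(1).$$
Thus (11) is $o_p(1)$ uniformly in $t$.

For the variance, let $W_t$ and $W$ be the matrices with entries $(A_t)_{ij}(e-r_t)_i(e-r_t)_j$ and $A_{ij}\epsilon_i\epsilon_j$. We must compare $2\|W_t\|^2$ with $2\|W\|^2$. The entries of $A_t$ are $O(n^{-1}h^{-1/2})$ and $\|e\|=O_p(n^{1/2})$. The triangle inequality and (9) give
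$$\sup_t\|W_t-W\|\lesssim\Big(\sum_{i,j}D_{ij}^2\epsilon_i^2\epsilon_j^2\Big)^{1/2}+\frac{\|e\|\|\ell\|+\|\ell\|^2}{nh^{1/2}}=o_p(1).\tag{12}$$
As $2\|W\|^2\to Var$ in probability, the theorem follows. ∎

**Remark 3.** Some joint moment is needed even when $B$ is known. Let $X=(Z,U)^\top$, where $Z$ is uniform on $[-1,1]$ and $U$ is independent of $Z$, with $P(U>u)=u^{-3}$ for $u\ge1$. Let $Y=Z+\epsilon$, where $\epsilon=\pm U$ with an independent random sign. Fit the linear model and take $\hat B=B=(1,0)^\top$. Guo and Zhu's printed conditions hold.

However, $U\epsilon$ is symmetric with $P(|U\epsilon|>s)=s^{-3/2}$. Hence $n^{1/3}(\hat\beta-\beta_0)\Rightarrow(0,S)^\top$ for a nondegenerate stable variable $S$. Put $r=r(\hat\gamma)$. By Lemma 2(a) and polarization, $r^\top Ar/(n^{1/3}h^{1/2})\Rightarrow S^2(EU)^2/2$. By (10), $e^\top Ar=O_p(n^{1/6}h^{1/2})$, and $e^\top Ae=O_p(1)$. Since $nh^2\to\infty$, it follows that $nh^{1/2}V_n\to\infty$ in probability.

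*Proof of Theorem 2.* Let $I_{ij}=I(\|z_i-z_j\|\le ch)$ for $i\ne j$ and $I_{ii}=0$, where $c$ is a large constant. As $X$ is bounded, uniformly in $i\ne j$,
$$K\{\hat B^\top(x_i-x_j)/h\}=K\{(z_i-z_j)/h\}+o_p(1)I_{ij}.\tag{13}$$

(i) Put $\psi=Y-g_{\tilde\gamma}(X)$. Then $\hat\epsilon_i=\psi_i+o_p(1)$ uniformly in $i$, and $E\sum_{i,j}(1+\psi_i^2)(1+\psi_j^2)I_{ij}\lesssim n^2h^q$. By (13), replacing $\hat B$ and $\hat\epsilon_i$ by $B$ and $\psi_i$ changes (2) and (3) by $o_p(1)$. Lemma 2(a) and its proof hold in dimension $q$, with normalization $n^2h^q$, when $nh^q\to\infty$. Thus, in probability,
$$V_n\to\mu(G-g_{\tilde\gamma}),\qquad\widehat{Var}\to2\int K^2\cdot E\big[\{E(\psi^2\mid Z)\}^2f(Z)\big].$$
The second limit is positive whenever the first is.

(ii) Let $\mathbf G=(G(x_i))_i$ and $r=r(\hat\gamma)$. Least squares now gives $\|r\|^2\le2(e+C_n\mathbf G)^\top r$, so either $\|r\|\le4C_n\|\mathbf G\|$ or $\|r\|^2\le4e^\top r$. The proof of Lemma 3 then yields $\hat\gamma-\gamma_0=O_p(C_n)$.

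Put $\tilde r(v)=r(\gamma_0+C_nv)-C_n\mathbf G$. Uniformly in $i$ and in bounded $v$,
$$\tilde r_i(v)=C_n\{m(x_i)^\top v-G(x_i)+o(1)\},$$
and $e^\top\tilde r(v)=O_p(n^{1/2}C_n)$ by Lemma 1. Hence $\{\|e-\tilde r(v)\|^2-\|e\|^2\}/(nC_n^2)$ tends in probability to $E(m^\top v-G)^2$, uniformly on bounded sets. Its minimizer therefore tends to $\Sigma_x^{-1}E(Gm)$. Consequently $\hat\epsilon_i=\epsilon_i+C_n\{\Delta(x_i)+o_p(1)\}$ uniformly in $i$.

Repeat the proof of Theorem 1 with $r_t=\tilde r(Rv)$ and $\ell_i=C_n$, so that $|r_t|\lesssim\ell$ and $\|\ell\|^2=h^{-1/2}$. Now $(A+D)_{ij}\lesssim I_{ij}/(nh^{1/2})$, and the computation in (10) gives $E\sum_i\nu_i\lambda_i^2\lesssim h^{1/2}$. Thus $\sup_t|P_t|=o_p(1)$ as before. The bound (12) also holds, because $nh^{3/2}\to\infty$. By (13), the last term of (11), evaluated at the estimates, is
$$\frac1{n^2h}\sum_{i\ne j}K\Big(\frac{z_i-z_j}h\Big)\Delta(x_i)\Delta(x_j)+o_p(1).$$
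This tends to $\mu(\Delta)$ by Lemma 2(a). ∎

## References

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 335–402.

Guerre, E. and Lavergne, P. (2005). Data-driven rate-optimal specification testing in regression models. *Ann. Statist.* 33, 840–870.

Guo, X., Wang, T. and Zhu, L. (2016). Model checking for parametric single-index models: a dimension reduction model-adaptive approach. *J. R. Statist. Soc. B* 78, 1013–1035.

Guo, X. and Zhu, L. (2014). Model checking for generalized linear models: a dimension-reduction model-adaptive approach. arXiv:1405.2134.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1–16.

Härdle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. *Ann. Statist.* 21, 1926–1947.

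Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* 40, 633–643.

Koul, H. L., Xie, C. and Zhu, L. (2016). An adaptive-to-model test for parametric single-index errors-in-variables models. arXiv:1604.08294.

Lavergne, P. and Patilea, V. (2008). Breaking the curse of dimensionality in nonparametric testing. *J. Econometrics* 143, 103–122.

Maistre, S. and Patilea, V. (2014). Nonparametric model checks of single-index assumptions. arXiv:1410.4934.

Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. *Ann. Statist.* 15, 780–799.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2015). Asymptotic normality of quadratic estimators. arXiv:1512.02280.

Sherman, R. P. (1994). Maximal inequalities for degenerate U-processes with applications to optimization estimators. *Ann. Statist.* 22, 439–459.

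Takeishi, S. (2026). Gradient descent updates for a projection-based test of regression specification. arXiv:2612.40192.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Xia, Y., Tong, H., Li, W. K. and Zhu, L. X. (2002). An adaptive estimation of dimension reduction space. *J. R. Statist. Soc. B* 64, 363–410.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *J. Econometrics* 75, 263–289.

Zhu, L. P., Wang, T., Zhu, L. X. and Ferré, L. (2010). Sufficient dimension reduction through discretization-expectation estimation. *Biometrika* 97, 295–304.
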